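# Altshuller multipliers are exact for saturated Lurye systems with vanishing parasitic dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altshuller multipliers guarantee that a periodically forced Lurye system entrains to its input, and they bound its sensitivity to noise. We show that neither guarantee can be improved if it must survive lightly damped parasitic modes at arbitrarily high frequency. The plant is stable, strictly proper and rational, and the nonlinearity is a single saturation or deadzone. The parasitics have bounded order and vanish in $\mathcal H_2$ and on every bounded band, though not necessarily in $\mathcal H_\infty$. Their Nyquist loci stay in a compact part of a sector of half-angle $\alpha$ at the critical point. The entrainment margin is then exactly the margin of the Altshuller multipliers with phase at most $\pi/2-\alpha$. Above it, parasitics and inputs can be chosen together to give subharmonics, not necessarily attracting, of any sufficiently large order and of non-vanishing amplitude. Below it, for $\alpha<\pi/2$, the optimised multiplier bound equals the worst limiting gain from low-pass filtered noise to low-pass filtered output.

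**Index Terms.** Lurye systems, multiplier theory, periodic excitation, subharmonics, unmodelled dynamics.

## I. Introduction

The O'Shea-Zames-Falb (OZF) multipliers [13], [18] certify finite gain for Lurye systems with slope-restricted nonlinearities. They do not certify incremental properties [10], and a certified loop may have several steady responses to one periodic input [3]. Altshuller [1] found a subclass of multipliers that rules this out at a given period $T$.

Heath, Das and Carrasco [5] derive these multipliers by classical methods and use them to bound the gain from noise about the periodic response. They show that no other OZF multiplier preserves the positivity of all $T$-periodic monotone nonlinearities. They also give phase conditions under which no Altshuller multiplier exists. These results limit a method of proof. They leave open whether anything goes wrong in the loop when the method fails, particularly when the nonlinearity is known to be a saturation.

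For an exactly known plant nothing need go wrong (Section VI). We show that the answer changes once high-frequency parasitic modes are admitted. Let $G$ be stable, strictly proper and rational, and let the nonlinearity be a saturation or deadzone of slope $k$. We add to $G$ terms $\Delta_L$ of bounded order that tend to zero in $\mathcal H_2$ and on every bounded band. The values of $1/k+\Delta_L$ are confined to a compact subset of the sector $|\angle z|<\alpha$. Let $k_T(\alpha)$ be the slope margin certified by Altshuller multipliers with phase at most $\pi/2-\alpha$. We prove three results.

- **Waveforms (Theorem 2).** Every band-limited subharmonic waveform that strictly satisfies Altshuller's correlation inequalities occurs in such a loop. It appears as the in-band part of the response, up to scale and to any prescribed relative accuracy.
- **Entrainment (Theorem 3).** The margin $k_T(\alpha)$ is exact. Above it there are subharmonics whose amplitude stays bounded away from zero as the parasitics vanish. The limit $\alpha\to0$ is Altshuller's criterion. For $\alpha=\pi/2$ the circle criterion is exact at each single period.
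- **Noise (Theorem 4).** Below the margin, and for $\alpha<\pi/2$, the gain formula of [5] is exact when optimised over these multipliers and their scaling. Here noise and output pass through a first-order low-pass filter.

It follows that no bounded multiplier of any kind improves on Altshuller's (Corollary 1). The inputs we construct are uniformly bounded but depend on the parasitics, and the parasitics are not small in $\mathcal H_\infty$. In general neither feature can be removed (Theorem 5 and Section VI). We do not claim that the subharmonics are attracting.

Earlier converse results concern the OZF test for absolute stability. Khong and Su [9] obtain necessity over larger classes of operators. In discrete time, Kharitenko and Scherer [8] obtain it by replacing $G$ with $G\otimes I_d$ and allowing vector nonlinearities. Seiler and Carrasco [16] construct scalar oscillations when a single-frequency phase limit is violated, while Kharitenko [7] shows that the scalar test is conservative in general. We know of no earlier converse for Altshuller's test or its gain bound.

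Our duality step builds on [6], [19]. Perturbations that vanish on bounded bands are in the spirit of $w$-stability [4]. The construction can be read as a pumped diode with frequency-selective terminations, a device familiar from the theory of resistive mixers [14], [15].

## II. Preliminaries

### A. Signals and systems

A **plant** is a stable, strictly proper, real rational transfer function. We use the same symbol for its convolution operator.

Fix $T>0$. Given an integer $b\ge2$, put $\omega_n=2\pi n/(bT)$ and write a $bT$-periodic signal as $x=\sum_n\hat x_ne^{j\omega_nt}$. For periodic signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the mean-square norm and inner product. Such a signal is $T$-periodic exactly when its spectrum lies in $b\mathbb Z$.

For a symmetric set $S\subset\mathbb Z$, let $H_S$ be the space of real signals with spectrum in $S$, and let $\Pi_S$ be the orthogonal projection onto it. The **Wiener norm** of a periodic function of one or two variables is the sum of the moduli of its Fourier coefficients.

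### B. Lurye systems

We consider the loop
$$u=r-Gy,\qquad y=Q(u),\tag{1}$$
where $G$ is a plant, $Q(0)=0$, and $Q$ is slope-restricted on $[0,k]$ with $0<k<\infty$. We write $Z=1/k+G$.

**Definition 1.** $Q$ has a **corner** if there is a $u_0$ such that $Q(u_0+u)=Q(u_0)+k\max(u,0)$ for all sufficiently small $|u|$.

Saturations and deadzones of slope $k$ have corners.

**Definition 2.** The loop **entrains** at period $T$ if, for every Lipschitz $T$-periodic $r$, it has a $T$-periodic solution that attracts all solutions.

### C. Multiplier theory

**Definition 3** ([1], [5]). The class $\mathcal A_T$ of **Altshuller multipliers** consists of the functions
$$M(j\omega)=1-\sum_{l\ne0}h_le^{-j\omega lT},\qquad h_l\ge0,\quad\sum_l h_l<1.$$
A bounded function $M$ is **suitable** for $Z$ if $\inf_\omega\operatorname{Re}\{M(j\omega)Z(j\omega)\}>0$.

**Theorem 1** ([5, Lemma 2 and Theorems 6–8], after [1]). *If some $M\in\mathcal A_T$ is suitable for $Z$, then the loop entrains at period $T$. An $\mathcal L_2$ perturbation of the input causes deviations $u^\partial,y^\partial\in\mathcal L_2$ from the periodic solution, and these satisfy*
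$$\int y^\partial\,M(y^\partial/k-u^\partial)\,dt\le0.\tag{2}$$

For $0<\alpha\le\pi/2$ define
$$\Sigma_\alpha=\{z\ne0:|\angle z|<\alpha\},\qquad\mathcal A_T^\alpha=\{M\in\mathcal A_T:|\angle M(j\omega)|\le\pi/2-\alpha\text{ for all }\omega\}.$$
Let $k_T(\alpha)$ be the supremum of the slopes $k$ for which some $M\in\mathcal A_T^\alpha$ is suitable for $1/k+G$. Since $\operatorname{Re}M>0$, every $k<k_T(\alpha)$ has such a multiplier.

The value $k_T(\pi/2)$ is the margin of the circle criterion, whatever $T$ is. Each $M\in\mathcal A_T$ satisfies $\sup|M-1|<1$, so $k_T(\alpha)$ increases to the full Altshuller margin as $\alpha\downarrow0$.

### D. Parasitic dynamics

**Definition 4.** A **parasitic sequence of angle $\alpha$** is a sequence of plants $\Delta_L$ such that:

1. their orders are bounded;
2. $\Delta_L\to0$ in $\mathcal H_2$ and uniformly on every bounded frequency interval;
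3. all the values $1/k+\Delta_L(j\omega)$ lie in one compact subset of $\Sigma_\alpha$.

We write $G_L=G+\Delta_L$ and $Z_L=Z+\Delta_L$.

Each $\Delta_L$ on its own satisfies the circle criterion, with a margin independent of $L$.

## III. Waveform analysis

**Definition 5.** Let $b\ge2$, let $S\subset\mathbb Z\setminus b\mathbb Z$ be finite and symmetric, and let $x,d\in H_S$. Given numbers $c_n=\overline{c_{-n}}$ and a signal $v\in H_S$, put
$$R_v(t)=\sum_{n\in S}\big(\overline{\hat x_n}\hat v_n+c_n\big)e^{j\omega_nt}.$$
The pair $(x,d)$ is **$\alpha$-admissible** if the $c_n$ can be chosen in the closure of $\Sigma_\alpha$ so that $v=Zx-d$ satisfies
$$R_v(lT)>R_v(0),\qquad l=1,\dots,b-1.\tag{3}$$

Here $x$ is the desired subharmonic part of $y$, and $d$ is a disturbance. When all $c_n=0$, (3) is the strict form of the correlation inequalities behind (2). The $c_n$ account for the parasitics.

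In the proofs of this section we rescale time so that $bT=2\pi$ and $\omega_n=n$. We also take $k=1$, by replacing $Q,y,x,c_n$ with their quotients by $k$ and multiplying $G,\Delta_L$ by $k$. A corner is then described locally by
$$y-Q(u_0)=p,\qquad u-u_0=p-q,\qquad p,q\ge0,\quad pq=0.$$
We first build such a pair $(p,q)$ that approximately solves the loop equations, and then correct it.

### A. Two time scales

Fix $\theta_1,\dots,\theta_4$ such that $\theta_1,\dots,\theta_4,2\pi$ are rationally independent. Put $e_m=(e^{jm\theta_i})_{i=1}^4$. By Kronecker's theorem, the $e_m$ with $m\ne0$ are dense in the torus $\mathbb T^4$ of vectors with unimodular entries. For $a\in\mathbb C$ define
$$\ell_a(z)=\tfrac12(z_1+z_2)+\tfrac12(\bar a-1)(z_3+z_4).$$

**Lemma 1.** *Let $a\in\mathbb C$, $m_*\in\mathbb Z$ and $\varepsilon>0$. There is a trigonometric polynomial $f$ with zero mean and*
$$\sum_m|\ell_a(e_m)|\,|\hat f_m|<\varepsilon,\tag{4}$$
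*such that $e^{jm_*\theta}+f(\theta)$ equals $\ell_a(e_{m_*})$ at $\theta_1,\theta_2$ and vanishes at $\theta_3,\theta_4$.*

*Proof.* The vector of values required of $f$ is $\ell_a(e_{m_*})(1,1,0,0)-e_{m_*}$, which lies in $\ker\ell_a$.

We claim that $\ker\ell_a$ is spanned by $\ker\ell_a\cap\mathbb T^4$. Subtracting multiples of $(1,-1,1,-1)$ and $(1,-1,-1,1)$ reduces any kernel vector to the form $(s,s,s',s')$. For $C>\max(|s|,|s'|)$, choose $z\in\mathbb T^4$ with $z_1+z_2=2s/C$ and $z_3+z_4=2s'/C$. Both $z$ and $z'=(z_2,z_1,z_4,z_3)$ lie in the kernel, and $(s,s,s',s')=\frac C2(z+z')$. This proves the claim.

Write the required vector as a finite combination of elements of $\ker\ell_a\cap\mathbb T^4$, and replace each element by a nearby $e_m$ with $m\ne0$. The corresponding combination of the functions $e^{jm\theta}$ makes both the sum (4) and the interpolation error arbitrarily small. Remove that error using four fixed non-zero harmonics whose vectors $e_m$ form a basis of $\mathbb C^4$. This adds at most a fixed multiple of the error to (4). ∎

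For a function on the two-dimensional torus, write $P(t,\theta)=\sum\hat P_{n,m}e^{j(nt+m\theta)}$. Let $\Gamma=\{(n,m):n\notin b\mathbb Z\}$.

**Lemma 2.** *Let $x\in H_S$ and $c_n=\overline{c_{-n}}\in\Sigma_\alpha$. Let $B\subset H_S$ be a closed ball on which (3) holds, and let $\eta>0$. There exist*

- *smooth real functions $P$ and $V^v$ on the torus, with $V^v$ affine in $v$,*
- *a finite symmetric set $\Lambda\subset\Gamma$ on which $m\ne0$, and*
- *numbers $\zeta_{n,m}=\overline{\zeta_{-n,-m}}\in\Sigma_\alpha$ for $(n,m)\in\Lambda$,*

*such that for every $v\in B$ we have $P\ge0$, $V^v\ge0$, $PV^v=0$ and*
$$\sum_\Lambda\frac{|\zeta_{n,m}\hat P_{n,m}-\hat V^v_{n,m}|^2}{\operatorname{Re}\zeta_{n,m}}\le\eta^2,\tag{5}$$
$$\sum_{\Gamma\setminus\Lambda}\Big(|\widehat{(P-x)}_{n,m}|+|\widehat{(V^v-v)}_{n,m}|\Big)\le\eta.\tag{6}$$
*In (6), $x$ and $v$ are regarded as independent of $\theta$.*

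*Proof.* **Step 1: interpolation.** Put $s_{n,m}=\overline{\ell_{\hat x_n}(e_m)}$. For each positive $n\in S$, fix $m_n\ne0$ with $s_{n,m_n}\ne0$, and set $\zeta_{n,m_n}=c_n/|s_{n,m_n}|^2$.

Given $\varepsilon>0$, apply Lemma 1 with $a=\hat x_n$. Let $f_n$ be the result for $m_*=0$, and $g_n$ the result for $m_*=m_n$. Define
$$\varphi^v_n(\theta)=\hat v_n\big(1+f_n(\theta)\big)+\zeta_{n,m_n}s_{n,m_n}\big(e^{jm_n\theta}+g_n(\theta)\big).$$
This function equals $\overline{\hat x_n}\hat v_n+c_n$ at $\theta_1,\theta_2$ and vanishes at $\theta_3,\theta_4$. Extend the definitions to negative $n$ by conjugation, with $m_{-n}=-m_n$, and put $\Lambda_0=\{(n,m_n):n\in S\}$.

Let $\varphi_0$ be a real trigonometric polynomial with values $1,1,0,0$ at the four points. Then
$$V_0^v(t,\theta)=\sum_{n\in S}\varphi_n^v(\theta)e^{jnt}-R_v(0)\varphi_0(\theta)$$
equals $R_v(t)-R_v(0)$ when $\theta\in\{\theta_1,\theta_2\}$, and vanishes when $\theta\in\{\theta_3,\theta_4\}$.

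**Step 2: complementarity.** Fix a smooth real function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For a finite subset $E$ of the circle and small $\sigma>0$, consider the linear operation
$$g\mapsto g+\sum_{t_*\in E}\chi\big((\cdot-t_*)/\sigma\big)\big(g(t_*)-g\big).$$
It makes a smooth function $g$ equal to $g(t_*)$ within distance $\sigma$ of each $t_*$. The correction and its derivative are bounded and have support of length $O(\sigma)$. Its Sobolev $H^1$ norm, and hence its Wiener norm, is therefore $O(\sigma^{1/2})$.

Apply this operation to $V^v_0$ in $t$ at the points $lT$, and in $\theta$ at the points $\theta_i$. The result $V^v_\sigma$ is affine in $v$. Since $V_0^v$ is a finite sum of products, $V_\sigma^v\to V_0^v$ in Wiener norm as $\sigma\to0$, uniformly on $B$.

Let $D_\sigma$ be the union of the squares $|t-lT|\le\sigma$, $|\theta-\theta_i|\le\sigma$ for all $l$ and $i=1,2$, together with the strips $|\theta-\theta_i|\le\sigma$ for $i=3,4$. On the squares, $V_\sigma^v=R_v(lT)-R_v(0)\ge0$. On the strips, $V^v_\sigma=0$.

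Let $\rho\ge0$ be a smooth periodic pulse with mean $1$, supported within $\sigma/2$ of $0$. Put $\rho_i(\theta)=\rho(\theta-\theta_i)$ and
$$P(t,\theta)=\rho(t)\frac{\rho_1(\theta)+\rho_2(\theta)}2+\big(x(t)-\rho(t)+K_1\big)\frac{\rho_3(\theta)+\rho_4(\theta)}2,$$
with $K_1$ large enough that $P\ge0$. The support of $P$ lies in $D_{\sigma/2}$ and meets only the strips and the squares with $l=0$. Thus $PV_\sigma^v=0$.

Choose a smooth $\Psi\ge0$ that is $T$-periodic in $t$, vanishes on $D_{\sigma/2}$ and equals $1$ outside $D_\sigma$. For large $K_2$, the function $V^v=V^v_\sigma+K_2\Psi$ is non-negative for all $v\in B$, and $PV^v=0$. Adding $K_2\Psi$ changes no coefficient indexed by $\Gamma$.

**Step 3: the estimates.** On $\Gamma$ we have
$$\hat P_{n,m}=\hat\rho_m\Big[\hat\rho_n\frac{e^{-jm\theta_1}+e^{-jm\theta_2}}2+(\hat x_n-\hat\rho_n)\frac{e^{-jm\theta_3}+e^{-jm\theta_4}}2\Big].$$
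Hence $\hat P_{n,0}=\hat x_n$ and $|\hat P_{n,m}|\le2+|\hat x_n|$. Also $\hat P_{n,m}\to s_{n,m}$ as $\sigma\to0$.

Put $\beta_{n,m}=\max_{v\in B}|\hat V^v_{n,m}|$. This is summable, because $V^v$ is smooth and affine in a finite-dimensional parameter. Let $\Gamma_1$ be the part of $\Gamma\setminus\Lambda_0$ with $m\ne0$, and consider
$$\sum_{\Gamma_1}|\hat P_{n,m}|\beta_{n,m},\qquad\max_{\Lambda_0}|\zeta_{n,m}\hat P_{n,m}-\hat V^v_{n,m}|,\qquad\sum_{n\notin b\mathbb Z}|\hat V^v_{n,0}-\hat v_n|.$$
As $\sigma\to0$, these converge uniformly on $B$ to the same expressions with $s_{n,m}$ and $V_0^v$ in place of $\hat P_{n,m}$ and $V^v$. By (4), the first two limits are at most $C\varepsilon$. The constant $C$ is independent of $\varepsilon$, since the $m_n$ were fixed first. The third limit is zero. Fix $\sigma$ so that all three quantities are at most $2C\varepsilon$.

Choose a finite symmetric $\Lambda_1\subset\Gamma_1$ with $\sum_{\Gamma_1\setminus\Lambda_1}(|\hat P_{n,m}|+\beta_{n,m})\le\varepsilon$. For real $\zeta>0$,
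$$|\zeta\hat P_{n,m}-\hat V^v_{n,m}|^2/\zeta\le2\big(\zeta|\hat P_{n,m}|^2+\beta_{n,m}^2/\zeta\big).$$
The infimum of the right side over $\zeta$ is $4|\hat P_{n,m}|\beta_{n,m}$. We can therefore choose symmetric real $\zeta_{n,m}>0$ on $\Lambda_1$ that contribute at most $(8C+1)\varepsilon$ to (5). With $\Lambda=\Lambda_0\cup\Lambda_1$ and $\varepsilon$ small, both (5) and (6) follow. ∎

### B. Closing the loop

**Theorem 2.** *Let $Q$ have a corner, let $(x,d)$ be $\alpha$-admissible, and let $\varepsilon>0$. There exist $\lambda>0$, a parasitic sequence of angle $\alpha$, and uniformly bounded $T$-periodic inputs $r_L\in C^1$ with the following property. For every $L$, the loop with plant $G_L$ and input $r_L+\lambda d$ has a $bT$-periodic solution satisfying*
$$\|\Pi_Sy_L-\lambda x\|\le\lambda\varepsilon.$$

*Proof.* Enlarge $S$, with $c_n=0$ at the new indices, so that $|G(j\nu)|\le\frac12$ on $U=\mathbb Z\setminus(S\cup b\mathbb Z)$. Since (3) is strict, we may add a small positive constant to every $c_n$, so that $c_n\in\Sigma_\alpha$. Then (3) holds on a closed ball $B\subset H_S$ with centre $v^0=Zx-d$ and some radius $\varrho>0$. Apply Lemma 2 with $\eta$ satisfying
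$$5\eta\le\varepsilon,\qquad5\eta(1+\|Z\|_\infty)<\varrho.\tag{7}$$
All the objects it supplies are now fixed. We take $L$ large and discard the earlier indices.

**Step 1: the parasitics.** Let
$$\Theta(s)=\frac1J\sum_{i=1}^J\frac1{1+2^is}.$$
Then $\Theta(0)=1$, and for real $\omega\neq0$,
$$|\Theta(j\omega)|\le1/|\omega|,\qquad0\le\operatorname{Re}\Theta(j\omega)\le1,\qquad|\operatorname{Im}\Theta(j\omega)|\le4/J.$$
The last bound follows by summing $\min(2^i|\omega|,2^{-i}/|\omega|)$ over $i$.

For large $L$, the integers $n+mbL$ with $(n,m)\in\Lambda$ are distinct and lie in $U$, and their moduli tend to infinity. Call their set $\Lambda_L$, and define the plant
$$\Delta_L(s)=\sum_{(n,m)\in\Lambda}(\zeta_{n,m}-1)\,\Theta\big(L(s-j(n+mbL))\big).\tag{8}$$
It is real by symmetry, its order is at most $J|\Lambda|$, and its $\mathcal H_2$ norm is $O(L^{-1/2})$. It tends to zero uniformly on bounded bands.

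At any frequency, all but at most one of the terms in (8) are $O(1/L)$. So $1+\Delta_L(j\omega)$ lies within $O(1/J+1/L)$ of the union of the segments $[1,\zeta_{n,m}]$. That union is a compact subset of $\Sigma_\alpha$. For a fixed large $J$, therefore, (8) is a parasitic sequence of angle $\alpha$.

The same bounds show that
$$Z_L(j(n+mbL))\to\zeta_{n,m}\ \text{ on }\Lambda,\qquad|Z_L(j\nu)-1|\le\tfrac23\ \text{ on }U\setminus\Lambda_L,\tag{9}$$
and that $\sum_{\nu\in\mathbb Z}|G_L(j\nu)|^2$ is bounded in $L$.

**Step 2: the harmonics in $U$.** Let $A$ multiply the $\nu$th Fourier coefficient by $A_\nu=Z_L(j\nu)$ for $\nu\in U$, and by $A_\nu=1$ otherwise. By (9), $|A_\nu|$ is bounded and $\operatorname{Re}A_\nu$ is bounded below by a positive constant, uniformly in $\nu$ and $L$.

For $v\in B$ put
$$p_0(t)=P(t,bLt),\qquad q_0(t)=V^v(t,bLt),\qquad f=(I-\Pi_U)(p_0-q_0).$$
As in [17], for small $\kappa>0$ the map $p\mapsto\max(p-\kappa(Ap-f),0)$ is a contraction in mean square. Its fixed point depends continuously on $v$ and satisfies
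$$q=Ap-f,\qquad p,q\ge0,\qquad pq=0.\tag{10}$$

We compare $(p,q)$ with $(p_0,q_0)$. From the definitions,
$$q-q_0=A(p-p_0)+\Pi_U(Ap_0-q_0).$$
Both pairs are complementary, so
$$\langle p-p_0,q-q_0\rangle=-\langle p,q_0\rangle-\langle p_0,q\rangle\le0.$$
The Cauchy-Schwarz inequality now gives
$$\sum_\nu\operatorname{Re}A_\nu\,|\hat p_\nu-\hat p_{0,\nu}|^2\le\sum_{\nu\in U}\frac{|A_\nu\hat p_{0,\nu}-\hat q_{0,\nu}|^2}{\operatorname{Re}A_\nu}.\tag{11}$$

For $(n,m)\in\Lambda$, absolute summability gives
$$\hat p_{0,n+mbL}=\sum_i\hat P_{n+ibL,m-i}\to\hat P_{n,m}.$$
The corresponding limit holds for $q_0$, uniformly on $B$. By (5) and (9), $\Lambda_L$ contributes at most $\eta^2+o(1)$ to the right side of (11).

The harmonics in $U\setminus\Lambda_L$ come only from coefficients counted in (6). By (9) they contribute at most $3(5\eta/3)^2$. The right side of (11) is therefore at most $16\eta^2$ for large $L$.

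On $S$ we have $A_\nu=1$ and $\Pi_S(q-q_0)=\Pi_S(p-p_0)$. By (6), both $\|\Pi_Sp_0-x\|$ and $\|\Pi_Sq_0-v\|$ are at most $\eta$. Hence
$$\|\Pi_Sp-x\|\le5\eta,\qquad\|\Pi_Sq-v\|\le5\eta\qquad\text{for all }v\in B.\tag{12}$$

**Step 3: the harmonics in $S$.** Consider the continuous map $\Phi(v)=v+\Pi_S(Z_Lp-q)-d$. It satisfies
$$\Phi(v)-v^0=(v-\Pi_Sq)+Z_L(\Pi_Sp-x)+\Delta_Lx.$$
Since $\Delta_L\to0$ on $S$, (7) and (12) show that $\Phi$ maps $B$ into itself for large $L$. By Brouwer's theorem it has a fixed point.

At that point, $r=Z_Lp-q-d$ has no harmonics in $S$. By (10) it has none in $U$ either, so $r$ is $T$-periodic. With $u=p-q$ we obtain
$$u=r+d-G_Lp,\qquad p=\max(u,0).$$

**Step 4: regularity and scaling.** By (10), $u=f-\Pi_UG_Lp$. The operator $I-\Pi_U$ is the sum of $\Pi_S$ and the average over shifts by multiples of $T$. So $f$ is smooth and bounded uniformly in $L$.

By (11), $\|p\|$ is bounded in $L$. Since $\sum_\nu|G_L(j\nu)|^2$ is bounded, $G_Lp$ has bounded Wiener norm. Thus $u$ and $r$ are bounded uniformly in $t$ and $L$.

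Strict properness gives $u\in H^1$. Then $p=\max(u,0)\in H^1$, and so $u,r\in H^2\subset C^1$.

Finally, choose $\lambda>0$, independent of $L$, so that $\lambda u$ stays in the range covered by Definition 1. Then $u_L=u_0+\lambda u$ and $y_L=Q(u_0)+\lambda p$ solve the loop with input $r_L+\lambda d$, where $r_L=u_0+G_L(0)Q(u_0)+\lambda r$. The stated estimate follows from (12). ∎

## IV. Periodic excitation

### A. Duality

Fix $\tau>0$ and let $F(s)=1/(1+\tau s)$. For $\Omega\ge\pi/T$ put
$$I_\Omega=[-\Omega,\Omega],\qquad X=I_\Omega\times\{\xi\in\mathbb C^2:|\xi|=1\},$$
$$g_\delta(\omega,\xi)=\bar\xi_1\big((Z(j\omega)+\delta)\xi_1-\xi_2\big).$$

**Lemma 3.** *Let $0<\alpha<\pi/2$ and $\delta,\varepsilon>0$. Let $\mu$ on $X$ and $\mu_\pm$ on $I_\Omega$ be finite positive measures with $\int|\xi_1|^2d\mu>0$ and*
$$\operatorname{Re}\Big\{\int Mg_{2\delta}\,d\mu+e^{j\alpha}\!\int M\,d\mu_++e^{-j\alpha}\!\int M\,d\mu_-\Big\}\le0\quad\text{for all }M\in\mathcal A_T.\tag{13}$$
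*Then for every sufficiently large $b$ there is an $\alpha$-admissible pair $(x,d)$ with*
$$\|Fx\|^2\ge\int|F\xi_1|^2d\mu-\varepsilon,\qquad\|F^{-1}d\|^2\le\int|\xi_2/F|^2d\mu+\varepsilon.\tag{14}$$
*If $\xi_2=0$ $\mu$-almost everywhere, we may take $d=0$.*

*Proof.* The hypotheses and the integrals in (14) are invariant under the reflection $(\omega,\xi)\mapsto(-\omega,\bar\xi)$, combined with an exchange of $\mu_+$ and $\mu_-$. By averaging, we may assume that the measures are invariant too.

Let $\gamma$ be the complex measure on $I_\Omega$ obtained by adding $e^{j\alpha}\mu_++e^{-j\alpha}\mu_-$ to the frequency marginal of $g_\delta\mu$. Put $\mathcal R(l)=\operatorname{Re}\int e^{j\omega lT}d\gamma$. Apply (13) to $M=1$, and to $M=1-\beta e^{j\omega lT}$ with $\beta\uparrow1$. Since $g_\delta=g_{2\delta}-\delta|\xi_1|^2$, we obtain
$$\mathcal R(0)<0,\qquad\mathcal R(l)\ge\mathcal R(0)\quad\text{for all }l.$$

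Choose $a>0$ so small that $Z(j\omega)+\delta-Z(j\omega')\in\Sigma_\alpha$ whenever $\omega\in I_\Omega$ and $|\omega-\omega'|\le a$. Define
$$\kappa_n(\omega)=\frac{2\pi}{abT}\max\Big(1-\frac{|\omega_n-\omega|}a,0\Big),\qquad W(t)=\Big(\frac{\sin(at/2)}{at/2}\Big)^2.$$
Poisson summation gives, uniformly for $|l|\le b/2$ and all $\omega$,
$$\sum_n\kappa_n(\omega)e^{j\omega_nlT}=\sum_iW((l+ib)T)e^{j\omega(l+ib)T}=W(lT)e^{j\omega lT}+O(b^{-2}).\tag{15}$$
Put $\gamma_n=\int\kappa_n\,d\gamma$, so that $\gamma_{-n}=\overline{\gamma_n}$. For $0<|l|\le b/2$,
$$\sum_n\gamma_n(e^{j\omega_nlT}-1)\ge\big(1-W(lT)\big)|\mathcal R(0)|-O(b^{-2}).\tag{16}$$
This is positive for large $b$, because $\sup_{l\ne0}W(lT)<1$. Only finitely many $\gamma_n$ are non-zero, and indices in $b\mathbb Z$ contribute nothing to (16).

For $n\notin b\mathbb Z$ set
$$\hat x_n=\Big(\int\kappa_n|\xi_1|^2d\mu\Big)^{1/2},\qquad\hat d_n=\hat x_n^{-1}\int\kappa_n\bar\xi_1\xi_2\,d\mu,$$
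with $\hat d_n=0$ if $\hat x_n=0$. Then $c_n=\gamma_n-\hat x_n(Z(j\omega_n)\hat x_n-\hat d_n)$ equals
$$\int\kappa_n|\xi_1|^2\big(Z(j\omega)+\delta-Z(j\omega_n)\big)d\mu+e^{j\alpha}\!\int\kappa_n\,d\mu_++e^{-j\alpha}\!\int\kappa_n\,d\mu_-,$$
which lies in the closure of $\Sigma_\alpha$. So (16) gives (3).

By Cauchy-Schwarz, $|\hat d_n|^2\le\int\kappa_n|\xi_2|^2d\mu$. Moreover $\sum_{n\notin b\mathbb Z}\kappa_n\to1$ uniformly as $b\to\infty$. This follows from (15) with $l=0$, since the omitted terms total $O(1/b)$. Taking $a$ small enough that $|F|^{\pm2}$ varies little over distance $a$ from $I_\Omega$, and then $b$ large, gives (14). ∎

We use the following form of the Hahn-Banach theorem. If a convex set of real continuous functions on a compact space contains no strictly positive function, then some non-zero positive measure gives each of them a non-positive integral.

### B. Entrainment

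**Theorem 3.** *Let $G$ be a plant, $T>0$ and $0<\alpha\le\pi/2$.*

*(a) If $k<k_T(\alpha)$, then for every parasitic sequence of angle $\alpha$, the loop with plant $G_L$ entrains at period $T$ for all large $L$.*

*(b) Suppose $k>k_T(\alpha)$ and $Q$ has a corner. For every sufficiently large $b$, there are a parasitic sequence of angle $\alpha$ and uniformly bounded $T$-periodic inputs $r_L\in C^1$ such that each loop has a solution $y_L$ with least period $bT$. The Fourier coefficient of $y_L$ at frequency $2\pi/(bT)$ is bounded away from zero, uniformly in $L$.*

*Proof.* (a) Let $M\in\mathcal A_T^\alpha$ be suitable for $Z$. The phase bound on $M$, the positive lower bound on $|M|$ and Definition 4 give $\operatorname{Re}\{M(1/k+\Delta_L)\}\ge2c$ for some $c>0$. Outside a fixed band we have $|MG|\le c$, and inside it $\Delta_L\to0$ uniformly. So $M$ is suitable for $Z_L$ for large $L$, with a margin independent of $L$. Theorem 1 applies.

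(b) Suppose first that $\alpha<\pi/2$. Choose $k_0\in(k_T(\alpha),k)$ and write $1/k_0=1/k+2\delta$. Choose $\Omega\ge\pi/T$ so that $Z+2\delta$ stays in a compact subset of $\Sigma_\alpha$ for $|\omega|\ge\Omega$.

For $M\in\mathcal A_T$, consider the functions
$$\operatorname{Re}\{M(Z+2\delta)\},\qquad\operatorname{Re}\{Me^{j\alpha}\},\qquad\operatorname{Re}\{Me^{-j\alpha}\}$$
on three copies of $I_\Omega$. Suppose all three were strictly positive. By periodicity, $M$ would belong to $\mathcal A_T^\alpha$. By the choice of $\Omega$, it would be suitable for $1/k_0+G$. This contradicts $k_0>k_T(\alpha)$.

Separation therefore gives measures, not all zero, that satisfy (13), with $\mu$ supported on $\xi=(1,0)$. Taking $M=1$ and using $\cos\alpha>0$ shows that $\mu\ne0$.

Lemma 3 supplies an admissible pair $(x,0)$ for every large $b$. Since (3) is strict, we may enlarge $S$ and perturb $x$ so that $\hat x_1\ne0$. Theorem 2 with $\varepsilon=|\hat x_1|/2$ gives the result.

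Now let $\alpha=\pi/2$, and again choose $k_0\in(k_T(\pi/2),k)$. Then $\operatorname{Re}\{1/k_0+G(j\omega)\}<0$ at some frequency. For $\alpha'<\pi/2$ close to $\pi/2$, no member of $\mathcal A_T^{\alpha'}$ has enough phase to correct this, so $k_T(\alpha')\le k_0<k$. The previous case applies, and a sequence of angle $\alpha'$ also has angle $\pi/2$. ∎

The next result strengthens Lemma 2(b) of [5]. It assumes nothing about the form of the multiplier or the reason for its validity.

**Corollary 1.** *Let $Q$ have a corner. Let $M:j\mathbb R\to\mathbb C$ be bounded, and suppose the loop entrains at period $T$ for every plant $G'$ such that $M$ is suitable for $1/k+G'$. If $M$ is suitable for $1/k+G$, then so is some member of $\mathcal A_T$.*

*Proof.* At high frequency $G\to0$, so $\operatorname{Re}M$ is bounded below there by a positive constant. Hence $|\angle M|\le\pi/2-\alpha$ at high frequency, for some $\alpha>0$.

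For small $\delta>0$, $M$ is also suitable for $1/k+(1+\delta)G$. The argument for Theorem 3(a) shows that, for large $L$, it remains suitable after adding any parasitic sequence of angle $\alpha$. All those loops entrain. Theorem 3(b), applied to $(1+\delta)G$, then gives $k\le k_T(\alpha)/(1+\delta)$. Thus $k<k_T(\alpha)$. ∎

### C. Noise gain

**Definition 6.** The **noise gain** $h_T(G)$ is the infimum of the numbers $h$ for which
$$\|F(y-y^*)\|_{\mathcal L_2}\le h\|w\|_{\mathcal L_2}$$
always holds. Here $y^*$ is any $T$-periodic solution for any Lipschitz $T$-periodic input $r$, and $y$ is the response to $r+Fw$ from the same initial state, with $w\in\mathcal L_2$.

**Theorem 4.** *Let $0<\alpha<\pi/2$ and $k<k_T(\alpha)$, and let $Q$ have a corner. Then*
$$\sup_{(\Delta_L)}\ \limsup_{L\to\infty}h_T(G+\Delta_L)=\inf_M\ \sup_\omega\ |F|^2\frac{1+|M|^2}{2\operatorname{Re}\{M(1/k+G)\}}.\tag{17}$$
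*On the left, $(\Delta_L)$ ranges over the parasitic sequences of angle $\alpha$. On the right, $M$ ranges over the positive multiples of members of $\mathcal A_T^\alpha$ that are suitable for $1/k+G$.*

Apart from the weight $|F|^2$, the quotient in (17) is the gain formula (21) of [5].

*Proof.* Write $\bar h$ for the right side of (17). It is finite and positive. Completing the square in $\xi_2$ shows that the Hermitian form
$$2\operatorname{Re}\{M\bar\xi_1(Z\xi_1-\xi_2)\}-|F\xi_1|^2/h+h|\xi_2/F|^2\tag{18}$$
is positive definite exactly when
$$2h\operatorname{Re}\{MZ\}>|F|^2(1+|M|^2).\tag{19}$$

**Upper bound.** Let $h>\bar h$, and choose $M$ whose supremum in (17) is less than $h$. By the proof of Theorem 3(a), $\operatorname{Re}\{MZ_L\}$ has a positive lower bound independent of large $L$. Also $F\to0$ at high frequency, and $\Delta_L\to0$ on bounded bands. So for large $L$, (19) holds at all frequencies with $Z_L$ in place of $Z$.

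Evaluate the corresponding form (18) on the Fourier transforms of $y^\partial$ and $Fw$, and integrate. Since $Z_Ly^\partial-Fw=y^\partial/k-u^\partial$, the first term has a non-positive integral by (2). Hence $h_T(G_L)\le h$.

**Lower bound.** Let $0<h<h_1<h_2<\bar h$. We claim that $\Omega$ and $\delta$ can be chosen so that no positive multiple $M$ of a member of $\mathcal A_T^\alpha$ satisfies
$$2h_1\operatorname{Re}\{M(Z+2\delta)\}>|F|^2(1+|M|^2)\quad\text{on }I_\Omega.\tag{20}$$

Suppose $M$ satisfies (20), with $\Omega\ge\pi/T$ and $\delta\le1$. By periodicity,
$$|M|+|M|^{-1}\le C:=2h_1(\|Z\|_\infty+2)/|F(j\pi/T)|^2$$
at all frequencies. Consequently
$$\operatorname{Re}\{MZ\}\ge\frac{\sin\alpha}{Ck}-C|G|.$$
We can therefore fix $\Omega$, independently of $M$ and $\delta$, so that (19) holds with $h_2$ and a uniform margin outside $I_\Omega$. For $\delta$ small, again independently of $M$, (20) implies (19) with $h_2$ inside $I_\Omega$. Then $M$ is suitable and $\bar h\le h_2$, a contradiction. This proves the claim.

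Let $M$ range over the convex cone of positive multiples of $\mathcal A_T$. Consider the function
$$2\operatorname{Re}\{Mg_{2\delta}\}-|F\xi_1|^2/h_1+h_1|\xi_2/F|^2$$
on $X$, together with $2\operatorname{Re}\{Me^{\pm j\alpha}\}$ on two copies of $I_\Omega$. By the claim, they are never all strictly positive. Separation gives measures $\mu,\mu_\pm$, not all zero. Scaling $M$ to infinity yields (13). Scaling it to zero yields
$$\int|F\xi_1|^2d\mu\ge h_1^2\int|\xi_2/F|^2d\mu.$$
If the left side vanished, then $\mu=0$, and (13) with $M=1$ would force $\mu_\pm=0$. So it is positive, and Lemma 3 gives an admissible pair with
$$\|Fx\|>h\|F^{-1}d\|.$$

Apply Theorem 2 with $\varepsilon<\|Fx\|-h\|F^{-1}d\|$. It gives a $bT$-periodic solution $(u_L,y_L)$ for the input $r_L+\lambda d$. For large $L$, Theorem 3(a) also gives a $T$-periodic solution $(u^*,y^*)$ for the input $r_L$.

We steer from the second solution to the first. Let $\chi$ be smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Put
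$$u=u^*+\chi(u_L-u^*),\qquad y=Q(u),\qquad e=u-u^*+G_L(y-y^*),$$
where the last convolution starts from rest. Then $y$ is the response to $r_L+e$ from the initial state of $y^*$. The signal $e$ is locally Lipschitz and vanishes near $0$, so $e=Fw$ with $w=e+\tau\dot e$. For $t\ge2$, the difference $e-\lambda d$ is a free response of $G_L$, which decays exponentially together with its derivative.

By causality, the bound in Definition 6 holds on every finite horizon. Dividing its square by the length of the horizon and passing to the limit gives
$$h_T(G_L)\,\lambda\|F^{-1}d\|\ge\|F(y_L-y^*)\|\ge\|F\Pi_Sy_L\|\ge\lambda(\|Fx\|-\varepsilon).$$
Here we used $\Pi_Sy^*=0$ and $|F|\le1$. Thus $h_T(G_L)>h$ for all large $L$. Since $h<\bar h$ was arbitrary, (17) follows. ∎

### D. Fixed excitation

The construction relies on inputs that drive the corner at the parasitic frequencies. For a fixed input, and in particular a constant one, parasitics create no new limiting waveform of a given period. The proof is Minty's monotonicity argument [12].

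**Theorem 5.** *Let $(\Delta_L)$ be a parasitic sequence of any angle. Let $y_L$ be $bT$-periodic solutions, bounded in mean square, for plants $G_L$ and $bT$-periodic inputs $r_L$. If $r_L\to r$ in mean square, then a subsequence of $y_L$ converges in mean square to a periodic solution for plant $G$ and input $r$.*

*Proof.* Pass to a subsequence that converges weakly to some $y$. Put $y'=Q(r-Gy)$ and $e_L=y_L-y'$. The slope restriction gives
$$\langle e_L,(1/k+\Delta_L)e_L\rangle\le\langle e_L,\ r_L-r-G(y_L-y)-\Delta_Ly'\rangle.$$
On periodic signals, $G$ is compact and $\Delta_L\to0$ strongly. The right side therefore tends to zero. The left side is at least $c\|e_L\|^2$ for a fixed $c>0$. Hence $y_L\to y'$, and $y=y'$. ∎

## V. The example of Fromion and Safonov

Take a unit saturation and the plant of [3] with variable gain,
$$G(s)=\frac g{(s^2+0.1s+1)(s+100)}.$$
For $T=\pi$, [5] reports a suitable Altshuller multiplier at $g=50$ and shows that none exists for $g>73.37$.

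Let $b=5$ and $x(t)=\cos(1.2t)$, with $d=0$ and all $c_n=0$. Condition (3) becomes
$$\operatorname{Re}\{Z(1.2j)(e^{6\pi jl/5}-1)\}>0,\qquad l=1,\dots,4.$$
This is equivalent to $|\angle Z(1.2j)|>4\pi/5$.

The denominator of $G(1.2j)$ is $D=-44.144+11.472j$, and $Z(1.2j)$ is a positive multiple of $|D|^2+g\bar D$. The condition is therefore
$$11.472\,g<\tan(\pi/5)\,(44.144\,g-|D|^2),$$
which holds for all $g\ge73.4$.

For these gains, Theorem 2 gives vanishing parasitics of arbitrarily small angle and inputs of period $\pi$ with responses of period $5\pi$. The component at $1.2$ rad/s, the frequency at which [5] locates the phase limitation, stays bounded away from zero.

At $g=50$, the multiplier of [5] and Theorem 3(a) protect against parasitics of small angle. However, $\operatorname{Re}Z(1.2j)<0$ at this gain. By Theorem 3(b), for each period there are parasitics of angle $\pi/2$ that destroy entrainment.

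## VI. Second-order example

Let $G(s)=1/(s+1)^2$, and let $Q$ be a saturation with slope $8<k<16$. Since $\operatorname{Re}G(j\sqrt3)=-1/8$, the pair $(\cos\sqrt3t,0)$ is admissible for $T=\pi/\sqrt3$, $b=2$ and every $\alpha$. By Theorem 2, vanishing parasitics of any angle produce responses of period $2T$.

Nevertheless, the nominal loop entrains at every period. Conservatism of the circle criterion for second-order systems is classical [2], [11], and we include a short verification.

The difference of two plant outputs, for the same input, satisfies
$$\ddot e+2\dot e+(1+k\kappa(t))e=0,\qquad0\le\kappa\le1.$$
Write $e(t)=\exp(-t)\,z(\sqrt k\,t)$, so that $z''+\kappa z=0$ in the new time. With $z=\varrho\sin\vartheta$ and $z'=\varrho\cos\vartheta$,
$$(\ln\varrho)'=(1-\kappa)\sin\vartheta\cos\vartheta,\qquad\vartheta'=\cos^2\vartheta+\kappa\sin^2\vartheta\ge0.$$
Define the continuous $\pi$-periodic function
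$$\psi(\vartheta)=\tfrac14+\min\big(0,\tfrac14\tan^2\vartheta-\tan\vartheta\big).$$
Checking $\kappa=0$ and $\kappa=1$ shows that $(\ln\varrho)'+\psi(\vartheta)\vartheta'\le\frac14$. Also
$$\int_0^\pi\psi\,d\vartheta=1+\tfrac14(\pi-\arctan4)-\tfrac12\ln17>0.03.$$
Since $\vartheta$ is non-decreasing, the integral of $\psi(\vartheta)\vartheta'$ is bounded below by an absolute constant. Differences of solutions therefore decay uniformly at rate $1-\sqrt k/4>0$, and the loop entrains.

Uniform exponential decay also gives the nominal loop a finite incremental gain. By the small gain theorem, perturbations that are sufficiently small in $\mathcal H_\infty$ cannot create subharmonics. Hence convergence in Definition 4 cannot be replaced by convergence in $\mathcal H_\infty$ without losing Theorem 3(b).

## VII. Conclusion

For stable, strictly proper rational plants, we have determined how far the entrainment results of [1], [5] can be improved in the presence of vanishing high-frequency parasitics. Phase-limited Altshuller multipliers give the exact slope margin and, for $\alpha<\pi/2$, the exact filtered noise gain. This remains true when the nonlinearity is known to be one saturation or deadzone. Any test that certifies more must use information about the plant that excludes these parasitics.

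Several questions remain open. We have not decided the boundary case $k=k_T(\alpha)$, or whether the subharmonics can always be made attracting. The proof requires a corner, so it does not cover smooth saturations. It also gives no explicit bound on the number of parasitic modes, although that number does not grow with their frequency.
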